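# Dynamic Satisfiability and Dynamic Covering: A Periodic PCP Theorem and Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic formula is a finite list of weighted clauses that is repeated in every period of an infinite horizon. Each literal refers to a period at a prescribed distance, and distances are written in binary. For clauses with at most three literals, we classify the problem of approximating the best long run average weight within any fixed ratio $\rho<1$ other than $7/8$. The problem is solvable in polynomial time for $\rho\le 3/4$, NP-complete for $3/4<\rho<7/8$, and NEXP-complete for $7/8<\rho<1$. The first threshold comes from the stationary linear relaxation and the second from a semidefinite relaxation.

The main step is a PCP theorem for formulas that are invariant under a shift of time. It also shows that, for dynamic covering programs with at most $\Delta$ ones per column, no polynomial time algorithm has ratio $(1-\varepsilon)\ln\Delta$ once $\Delta$ is large. Rounding the stationary linear program gives $1+\ln\Delta$. This lower bound uses no unproved complexity assumption.

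## 1. Introduction

Orlin [1982] showed that a matching of maximum average weight in a time-expanded graph can be found in polynomial time by rounding a stationary solution of a linear relaxation. The distances may be exponentially large, and so may the period of the matching. He contrasted this with the PSPACE-hardness of other dynamic integer programs, and he asked whether relaxations built on dynamic matchings could help with dynamic covering. Behind that question lies a broader one: how much can any efficient method gain over rounding a stationary linear program?

We answer this for maximum satisfiability and for covering, with distances written in binary. For clauses with at most three literals, the complexity of approximating the optimal value is as follows (Theorem 4).

| Fixed ratio | Finite formulas (known) | Dynamic formulas |
|---|---|---|
| $\rho\le 3/4$ | polynomial | polynomial |
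| $3/4<\rho<7/8$ | polynomial | NP-complete |
| $7/8<\rho<1$ | NP-complete | NEXP-complete |

Here NEXP is nondeterministic exponential time. The middle row follows from two results that hold for every finite family of Boolean predicates (Theorems 2 and 3). The last row rests on a periodic form of the PCP theorem: it is NEXP-hard to distinguish a satisfiable dynamic formula from one in which every schedule violates a fixed fraction of the clauses (Theorem 1).

The same theorem shows that stationary rounding has the asymptotically best worst-case ratio for covering (Theorem 5). It also shows that allowing three ones per column, in place of the two of matching, rules out a polynomial time approximation scheme (Theorem 6).

## 2. Finite Instances and Dynamic Instances

A *dynamic instance* $I$ of dimension $r$ has a finite set $V$ of variables, each with a finite set of labels, and a finite list of constraints. A constraint $C$ has a rational weight $w_C\ge0$, a predicate, and arguments $(v_1,d_1),\dots,(v_k,d_k)$. The vector $d_i\in\mathbb Z^r$ is a *distance*, written in binary.

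A *schedule* $x$ gives a label $x_v^p$ to each copy $v^p$, where $v\in V$ and $p\in\mathbb Z^r$. It satisfies the $p$-th copy of $C$ if the predicate holds for $(x_{v_1}^{p+d_1},\dots,x_{v_k}^{p+d_k})$. Unless we say otherwise, $r=1$ and the total weight $w(I)$ is 1. Higher dimensions occur only in intermediate steps.

A schedule has *period* $T$ if it is invariant under $T\mathbb Z^r$. For periodic objects, a random $p$ is uniform modulo a common period. The *value* of a periodic schedule is the expected weight of the constraints whose $p$-th copy it satisfies, and $\operatorname{val}(I)$ is the supremum of these values. Schedules of period $T$ are the assignments of a finite instance $I/T$, whose weights we scale to preserve values.

**Lemma 1.** *Let $I$ have dimension $r$, let all entries of its distances be at most $L$ in absolute value, and let $B>2L$. Form a one-dimensional instance $I_B$ by replacing each distance $d$ with*
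$$\beta(d)=d_1+d_2B+\dots+d_rB^{r-1}.$$
*Then $\operatorname{val}(I_B)\le\operatorname{val}(I)$, and $I_B$ has a schedule of period $B^r$ and value at least $\operatorname{val}(I)-2rL\,w(I)/B$. If $r=1$, no schedule, periodic or not, has upper long run average weight greater than $\operatorname{val}(I)$.*

**Proof.** A periodic schedule of $I_B$, composed with $\beta$, is a periodic schedule of $I$ with the same value.

Give a labeling of the box $[0,B)^r$ a score equal to $B^{-r}$ times the weight of the satisfied constraint copies with $p\in[L,B-L)^r$. Let $\sigma$ be the best score. Averaging over translates of the box shows that every periodic schedule has value at most $\sigma+2rL\,w(I)/B$. For $r=1$ the same bound holds for the upper long run average of any schedule.

The map $\beta$ takes the box bijectively to $[0,B^r)$. A best labeling, moved by $\beta$ and repeated, has value at least $\sigma$ in $I_B$. For the last assertion, note that $I_B=I$ when $r=1$, and let $B\to\infty$. $\square$

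**Lemma 2.** *For $r=1$ one can find in polynomial time a polynomially bounded $T$ such that distinct arguments of a constraint remain distinct in $I/T$.*

**Proof.** The product of all nonzero differences of distances has polynomially many bits, and hence polynomially many prime factors. Take the least prime that does not divide it. $\square$

### The Approximation Problem

Let $\Gamma$ be a finite set of predicates on the labels $\pm1$. A $\Gamma$-instance uses only these predicates. For a fixed rational $0<\rho<1$, the problem $\operatorname{Gap}(\Gamma,\rho)$ is to distinguish $\operatorname{val}(I)\ge\tau$ from $\operatorname{val}(I)<\rho\tau$, given a $\Gamma$-instance $I$ and a rational $\tau>0$. We write 3SAT for the set of disjunctions of at most three literals, and call its instances *dynamic formulas*.

All reductions are deterministic, many-one and polynomial time. A gap problem belongs to a class if some language in the class separates its two cases.

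**Remark 1.** *An NEXP-hard gap problem is in neither NP nor coNP.* Indeed, $\mathrm{NP}\ne\mathrm{NEXP}$ by Cook [1973]. If $\mathrm{NEXP}\subseteq\mathrm{coNP}$, then $\mathrm{coNP}=\mathrm{EXP}=\mathrm{NEXP}$, and taking complements gives $\mathrm{NP}=\mathrm{NEXP}$.

Orlin [1981] proved that many dynamic problems are PSPACE-hard to solve exactly. Marathe et al. [1998a] proved EXPSPACE-hardness for binary distances. Marathe et al. [1998b] showed that, for bounded distances, many finite approximation ratios carry over with arbitrarily small loss. Aharonov and Irani [2022] obtained an NEXP-hard additive gap of order $N^{1/4}$ for a fixed translation-invariant system on an $N\times N$ grid, a gap that vanishes per site.

For finite formulas, a constant gap is the PCP theorem of Arora and Safra [1998] and Arora et al. [1998]. The finite threshold $7/8$ is due to Håstad [2001], Karloff and Zwick [1997] and Zwick [2002]. These results do not apply directly here. A dynamic formula must describe an exponentially long proof using only polynomially many tests and their translates.

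## 3. Coset Systems

We prove the periodic PCP theorem in three steps. We first express NEXP by a finite problem whose comparisons are invariant under an abelian group. We then enforce those exponentially many comparisons with polynomially many integer distances. Last, we reduce the labels to bits.

A *coset system* consists of a group $G=\mathbb F_2^r$, a set of labels $\{0,1\}^n$, a Boolean circuit $U(g,a)$, and a list of pairs $(H_j,\varphi_j)$. Each $H_j$ is a subspace of $G$ given by a basis, and each $\varphi_j$ is a circuit computing a function of a label. The *defect* of a labeling $f$ of $G$ is
$$\Pr_g\big[U(g,f(g))\text{ is false}\big]+\mathbb E_j\Pr_{g\in G,\,h\in H_j}\big[\varphi_j(f(g))\ne\varphi_j(f(g+h))\big].\tag{3.1}$$

### Algebraic Preliminaries

We use two published results. Degree always means total degree.

*Oracle satisfiability* (Babai, Fortnow and Lund [1991]). The following problem is NEXP-complete. We are given a Boolean formula $\Phi(z,b_1,b_2,b_3)$, where $z=(z^{(0)},z^{(1)},z^{(2)},z^{(3)})\in\{0,1\}^M$ and the last three blocks have equal length. We ask whether some Boolean function $A$ makes $\Phi(z,A(z^{(1)}),A(z^{(2)}),A(z^{(3)}))$ true for all $z$.

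*The line test* (Friedl and Sudan [1995, Theorem 13]). There is a constant $c_0$ with the following property. Let $F$ be a finite field with $|F|\ge c_0D$, let $f:F^m\to F$, and let $\ell_{x,h}$ be univariate polynomials of degree at most $D$. If
$$\Pr_{x,h,t}[\ell_{x,h}(t)\ne f(x+th)]\le\delta\le1/10,$$
then $f$ differs from some polynomial of degree at most $D$ on at most a $2\delta$ fraction of $F^m$.

We also use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $|F|/2$ is nonzero on at least half of all points.

### A Hard Family of Coset Systems

The key observation is that the lines $\{(t,x+ty):t\in F\}$ comprise nearly all lines of $F^{M+1}$, and that their parameters $(x,y)$ form an abelian group. The lines through a given point form a coset of one of only $|F|$ subgroups.

**Lemma 3.** *Let $\varepsilon_0=1/800$. It is NEXP-hard to distinguish coset systems that have a labeling of defect 0 from those in which every labeling has defect at least $\varepsilon_0$.*

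**Proof.** Start with $\Phi$ and conjoin the conditions $z^{(1)}=z^{(i)}\Rightarrow b_1=b_i$ for $i=2,3$. We may now allow three separate functions $A_1,A_2,A_3$ without changing the answer.

Let $s\ge2$ bound both $M$ and the length of $\Phi$, and put $D=s^2$. Let $F$ be the smallest field of characteristic 2 with $|F|\ge\max(200,c_0D,2sD)$. Arithmetizing $\neg\Phi$ gives an efficiently evaluable polynomial $\Psi$ of degree at most $s$ that vanishes at a Boolean point exactly when $\Phi$ holds there.

Put $K=3+4M$. Call a vector $(b_1,b_2,b_3,(q_{ij}))\in F^K$ *valid at* $z\in F^M$ if
$$\begin{aligned}\Psi(z,b_1,b_2,b_3)&=\sum_{j=1}^M(z_j^2-z_j)q_{0j},\\ b_i^2-b_i&=\sum_{j=1}^M(z_j^2-z_j)q_{ij}\qquad(i=1,2,3).\end{aligned}\tag{3.2}$$
This way of certifying that a polynomial vanishes on a cube follows Ben-Sasson and Sudan [2008].

Let $G$ be the additive group $F^M\times F^M$. A label is a $K$-tuple $a$ of univariate polynomials of degree at most $D$. The circuit $U((x,y),a)$ checks that $a(t)$ is valid at $x+ty$ for every $t\in F$. For each $t\in F$ we list four pairs:

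- $H_{t,0}=\{(x,y):x+ty=0\}$, with $\varphi_{t,0}(a)=a(t)$;
- $H_{t,i}=\{(x,y):(x+ty)^{(i)}=0\}$, with $\varphi_{t,i}(a)=a_i(t)$, for $i=1,2,3$.

The construction takes polynomial time.

Suppose that $\Phi$ has a solution. Let $P_i(z)$ be the multilinear extension of $A_i(z^{(i)})$. The polynomials $\Psi(z,P_1,P_2,P_3)$ and $P_i^2-P_i$ have degree at most $D$ and vanish on $\{0,1\}^M$. Division by the $z_j^2-z_j$ leaves multilinear remainders, which must be zero. Appending the quotients to $P_1,P_2,P_3$ gives a polynomial map $P$ of degree at most $D$ with $P(z)$ valid at every $z$. The labeling $f(x,y)(t)=P(x+ty)$ has defect 0.

Conversely, let $f$ have defect less than $\varepsilon_0$, and put $\delta=1/100$. For each $i\in\{0,1,2,3\}$, the comparison $(t,i)$ with random $t$ fails with probability less than $\delta/2$. Let $\Theta(t,z)$ be a most frequent value of $f(x,y)(t)$ among the pairs with $x+ty=z$. The largest probability in a distribution is at least its collision probability, so
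$$\Pr_{x,y,t}[f(x,y)(t)\ne\Theta(t,x+ty)]\le\delta/2.\tag{3.3}$$

A random direction in $F^{M+1}$ has first coordinate zero with probability $1/|F|\le\delta/2$. Otherwise the line through a random point in that direction is $\{(t,x+ty)\}$ for a uniform $(x,y)$. The line test therefore applies to $\lambda\cdot\Theta$ for each $\lambda\in F^K$. It gives a polynomial $P_\lambda$ of degree at most $D$ within distance $2\delta$ of $\lambda\cdot\Theta$.

For $c\in F$, the polynomial $P_{c\lambda+\lambda'}-cP_\lambda-P_{\lambda'}$ is nonzero on at most a $6\delta$ fraction of points, so it is zero. Thus $P_\lambda=\lambda\cdot P$ for one polynomial map $P:F^{M+1}\to F^K$ of degree at most $D$. Averaging over $\lambda$ gives $(1-1/|F|)\Pr[\Theta\ne P]\le2\delta$. With (3.3) this yields
$$\Pr_{x,y,t}[f(x,y)(t)\ne P(t,x+ty)]\le4\delta.$$

It follows that $P(t,z)$ is invalid at $z$ with probability at most $5\delta$. Also, for $i=1,2,3$ and uniform $h\in F^M$ with $h^{(i)}=0$, we have $P_i(t,z)\ne P_i(t,z+h)$ with probability at most $9\delta$. These four probabilities sum to at most $32\delta<1/2$. Fix a $t$ for which the four conditional probabilities sum to less than $1/2$.

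All the equations involved have degree at most $sD\le|F|/2$, so they hold identically. Hence $P_i(t,z)$ depends only on $z^{(i)}$. By (3.2), these three functions are Boolean on Boolean inputs and satisfy $\Phi$. $\square$

## 4. Coset Systems Induce Dynamic Formulas with a Constant Gap

We use explicit expanders (see Arora and Barak [2009]). There is a constant $\kappa$ such that, for every $n$, one can construct in time polynomial in $n$ a $\kappa$-regular multigraph on $n$ vertices whose nontrivial normalized eigenvalues lie in $[-0.1,0.1]$. For a complex function $f$ on its vertices and a random directed edge $(i,j)$,
$$0.9\operatorname{Var}f\le\tfrac12\mathbb E|f(i)-f(j)|^2\le1.1\operatorname{Var}f.\tag{4.1}$$

### A Few Distances Control Many

For a periodic function $y$ on $\mathbb Z^r$ with any set of values, put
$$\operatorname{dis}_y(v)=\Pr_p[y(p)\ne y(p+v)].$$
The next lemma applies the derandomized squaring of Rozenman and Vadhan [2005]. It plays a role similar to that of small-bias sets in Ben-Sasson et al. [2003]. Here it matters that one list works for all periods and all sets of values.

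**Lemma 4.** *Given $b_1,\dots,b_n\in\mathbb Z^r$ and an integer $R\ge1$ in unary, one can construct in polynomial time a list $W$ of integer combinations of the $b_i$ such that*
$$\operatorname{dis}_y(v)\le8\,\mathbb E_{w\in W}\operatorname{dis}_y(w)$$
*for every periodic $y$ and every $v=\sum c_ib_i$ with integers $|c_i|\le R$.*

**Proof.** Let $S_0$ consist of the $2n$ vectors $\pm b_i$ and $2n$ zeros. Given $S_j$, place an expander on its entries, and let $S_{j+1}$ list the differences $s-s'$ over the directed edges $(s,s')$. Every $S_j$ is symmetric under negation. Let $W=S_J$, where $J$ is least with $1.5^J\ge R^2n^2$. Its length $4n\kappa^J$ is polynomial.

Fix a character $\chi$ of $\mathbb Z^r$ and put $\lambda_j=\frac12\mathbb E_{s\in S_j}|\chi(s)-1|^2$. By symmetry, the mean of $\chi$ on $S_j$ is $1-\lambda_j$. Its variance is therefore $\lambda_j(2-\lambda_j)$. We have $\lambda_0\le1$, and (4.1) gives
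$$0.9\lambda_j(2-\lambda_j)\le\lambda_{j+1}\le1.1.$$
Considering $\lambda_j\le1/4$ and $1/4\le\lambda_j\le1.1$ separately, we obtain $\lambda_{j+1}\ge\min(1.5\lambda_j,1/4)$. Hence $\lambda_J\ge\min(R^2n^2\lambda_0,1/4)$.

On the other hand, $|\chi(v)-1|\le R\sum_i|\chi(b_i)-1|$. By the Cauchy–Schwarz inequality,
$$\tfrac12|\chi(v)-1|^2\le\min(2R^2n^2\lambda_0,2)\le8\lambda_J.\tag{4.2}$$
Parseval's identity, applied to the indicator functions of the values of $y$, gives numbers $\mu(\chi)\ge0$ such that
$$\operatorname{dis}_y(u)=\sum_\chi\mu(\chi)\cdot\tfrac12|\chi(u)-1|^2\quad\text{for all }u.$$
Multiply (4.2) by $\mu(\chi)$ and sum. $\square$

### Placing a Coset System on the Time Axis

**Lemma 5.** *From a coset system one can construct in polynomial time a one-dimensional instance with one variable, labels of polynomial length, and two-argument predicates given by circuits, with the following properties. If some labeling has defect 0, then a periodic schedule satisfies every constraint. If every labeling has defect at least $\varepsilon_0$, then the value is at most $1-\varepsilon_0/534$.*

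**Proof.** Let $\Lambda_j=\{v\in\mathbb Z^r:v\bmod2\in H_j\}$. This lattice is generated by the 0-1 lifts of a basis of $H_j$ and twice the unit vectors. Each vector of $\Lambda_j\cap\{-1,0,1\}^r$ is a combination of these generators with coefficients at most $r$ in absolute value. Let $W_j\subseteq\Lambda_j$ be the list given by Lemma 4 with $R=r$.

Let $L\ge1$ bound the absolute values of all entries in the lists $W_j$. Put $B=18rL/\varepsilon_0$ and $N=B^r$, and define $\beta$ as in Lemma 1. Let $W_*\subseteq\mathbb Z$ be the list given by Lemma 4 for the powers of 2 below $N$, with $R=1$.

For $0\le c<N$, let $\operatorname{dig}(c)$ be its vector of digits in base $B$, and let $\operatorname{par}(c)\in G$ be that vector modulo 2. Call $c$ *safe* for $v$ if $\operatorname{dig}(c)+v\in[0,B)^r$. In that case $c+\beta(v)$ has digits $\operatorname{dig}(c)+v$. If $\|v\|_\infty\le L$, a uniform $c$ is unsafe for $v$ with probability at most $\varepsilon_0/18$.

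The label in period $p$ is a pair $(c(p),a(p))$, consisting of a *clock* $0\le c(p)<N$ and a label of the coset system. There are three kinds of constraints, each of total weight $1/3$.

1. For random $w\in W_*$, require $c(p+w)\equiv c(p)+w\pmod N$.
2. Require $U(\operatorname{par}(c(p)),a(p))$.
3. For random $j$ and $w\in W_j$, require $\varphi_j(a(p))=\varphi_j(a(p+\beta(w)))$ whenever $c(p)$ is safe for $w$.

If $f$ has defect 0, then $c(p)=p\bmod N$ and $a(p)=f(\operatorname{par}(c(p)))$ satisfy them all.

Now take any periodic schedule, and let $\eta$ be the largest of the three failure probabilities. Lemma 4, applied to the periodic function $c(p)-p\bmod N$, gives
$$\Pr_p[c(p+v)\not\equiv c(p)+v]\le8\eta\qquad(0\le v<N).\tag{4.3}$$
For uniform $v$, the residue $c(p)+v$ is uniform, while $c(p+v)$ is distributed as $c(p)$. So $c(p)$ is within total variation distance $8\eta$ of uniform. It is therefore unsafe for a fixed $v$ with $\|v\|_\infty\le L$ with probability at most
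$$\xi=8\eta+\varepsilon_0/18.$$

Put $y_j(p)=\varphi_j(a(p))$. The constraints of the third kind give
$$\mathbb E_j\,\mathbb E_{w\in W_j}\operatorname{dis}_{y_j}(\beta(w))\le\eta+\xi.$$
Since $\beta$ maps $\mathbb Z^r$ onto $\mathbb Z$, we have $\operatorname{dis}_{y_j\circ\beta}(v)=\operatorname{dis}_{y_j}(\beta(v))$. Lemma 4 now gives
$$\mathbb E_j\ \max_{v\in\Lambda_j\cap\{-1,0,1\}^r}\operatorname{dis}_{y_j}(\beta(v))\le8(\eta+\xi).\tag{4.4}$$

For each $p$, define a labeling of $G$ by
$$f_p(g)=a(p+\beta(u)),$$
where $u\in\{0,1\}^r$ is the lift of $g-\operatorname{par}(c(p))$. If $p$ and $g$ are uniform, then $u$ is independent of $p$, and $p+\beta(u)$ is uniform. By (4.3), $\operatorname{par}(c(p+\beta(u)))=g$ except with probability $8\eta+\xi$. The first term of (3.1) thus has expectation at most $9\eta+\xi$.

Replacing $g$ by $g+h$, with $h\in H_j$, replaces $u$ by a vector $u'$ with $u'-u\in\Lambda_j\cap\{-1,0,1\}^r$. The pair $(u,u')$ is independent of $p$. By (4.4), the second term of (3.1) has expectation at most $8(\eta+\xi)$.

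Some $f_p$ therefore has defect at most $17\eta+9\xi=89\eta+\varepsilon_0/2$. If every defect is at least $\varepsilon_0$, then $\eta\ge\varepsilon_0/178$, and the violated weight is at least $\eta/3$. $\square$

### The Periodic PCP Theorem

To reduce the labels we use *assignment testers* (Ben-Sasson et al. [2006]; Dinur and Reingold [2006]). For each $\delta>0$ there are $\alpha>0$ and a polynomial time algorithm that converts a circuit into a 3CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from all accepted inputs, then each of its extensions violates at least an $\alpha$ fraction of the clauses.

**Theorem 1.** *There is an $\varepsilon_1>0$ for which it is NEXP-hard to distinguish the following cases, given a one-dimensional dynamic formula with equal weights and binary distances:*

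1. *some periodic schedule satisfies every clause;*
2. *every schedule violates, in the long run, at least an $\varepsilon_1$ fraction of the clauses.*

**Proof.** Apply Lemmas 3 and 5. Encode the labels with an explicit binary linear code of constant relative distance $\delta_0$ (Justesen [1972]), and replace the variable by a block of bits.

For each constraint, build a circuit that accepts two blocks exactly when they encode labels satisfying the constraint. Apply the assignment tester with $\delta=\delta_0/4$. The two blocks keep their distances, and the auxiliary variables are new variables with distance 0. Divide the weight of the constraint equally among the resulting clauses. A satisfying periodic schedule extends periodically to the new variables.

Conversely, given a periodic Boolean schedule, decode each block to a nearest encoded label, with a fixed rule for ties. Suppose that the decoded labels violate a constraint copy. Any accepted input then has a different codeword in one of the two blocks, so it has relative distance at least $\delta_0/4$ from the given pair. In the negative case, the violated weight is thus at least $\alpha\varepsilon_0/534$.

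If there are $m$ clauses, replace each clause of weight $w$ by $\lceil wm\rceil$ equally weighted clauses. This loses at most a factor 2 in the gap. Lemma 1 extends the bound to nonperiodic schedules. $\square$

### Dynamic Games

A *dynamic game* is an instance whose variables are the vertices of a bipartite multigraph and whose equally weighted constraints are its edges. An edge $e=(u,v)$ has a distance $d(e)$ and a map $\pi_e$. It requires $\pi_e(x_u^p)=x_v^{p+d(e)}$. We call $u$ its left end and $v$ its right end. Put $\kappa_1=\kappa+3$.

**Lemma 6.** *There is a $\gamma>0$ such that, for each fixed $\ell\ge1$, it is NEXP-hard to distinguish dynamic games of dimension $\ell$ that have a satisfying periodic schedule from those of value at most $2^{-\gamma\ell}$. The games are regular of degree $\kappa_1^\ell$, have at most $8^\ell$ labels at each left vertex, and have labels $\{0,1\}^\ell$ at each right vertex.*

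**Proof.** For $\ell=1$ we use the expander replacement of Papadimitriou and Yannakakis [1991]. In the formula of Theorem 1, repeat literals so that each clause has three *slots*. A slot $\sigma$ has a variable $v(\sigma)$ and a distance $d(\sigma)$. Place an expander on the slots of each variable.

Each slot gives a right vertex, whose bit $y_\sigma^p$ is meant to be the truth value of $v(\sigma)^p$. It also gives a left vertex. The $p$-th copy of this left vertex is joined to

- $y_{\sigma'}^{p+d(\sigma')}$ for the three slots $\sigma'$ of the clause of $\sigma$;
- $y_{\sigma'}^{p+d(\sigma)}$ for the $\kappa$ expander neighbors $\sigma'$ of $\sigma$.

Its labels are the assignments to the distinct adjacent copies that satisfy the clause and give the expander neighbors the bit of $\sigma$. There are between one and eight labels. Each edge reads off the corresponding bit. The game is $\kappa_1$-regular, and a satisfying schedule of the formula gives one of the game.

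In the negative case, take a periodic schedule of the game. Give each variable copy of the formula the majority bit of its slots. Let $\mu$ be the fraction of slot copies that disagree with this bit. The right labels violate at least an $\varepsilon_1-3\mu$ fraction of the clauses. By (4.1), they differ across at least a $0.9\mu$ fraction of the expander edges. So the fraction of left copies with a violated edge is at least
$$\max(\varepsilon_1-3\mu,\ 0.9\mu)\ge\varepsilon_1/5.$$
The value is at most $1-\varepsilon_1/(5\kappa_1)$.

For general $\ell$, take $\ell$-tuples of left vertices, right vertices, labels and edges. Give $(e_1,\dots,e_\ell)$ the distance $(d(e_1),\dots,d(e_\ell))$. Modulo $T$, this is the $\ell$-fold parallel repetition of the first game modulo $T$. We may take $T$ to be a large multiple of any given period, so that parallel edges carry the same map. Raz [1998] proved that the $\ell$-fold repetition of a finite game of value at most $1-\varepsilon$ has value at most $2^{-\gamma\ell}$, where $\gamma>0$ depends only on $\varepsilon$ and the number of labels. This bound is independent of $T$. $\square$

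**Corollary 1.** *For each $\varepsilon>0$ smaller than $1/16$, it is NEXP-hard to distinguish one-dimensional dynamic formulas of value at least $1-\varepsilon$ from those of value at most $7/8+\varepsilon$.*

**Proof.** We recall the test of Håstad [2001, Lemmas 5.1 and 5.2] for a finite game whose constraints are maps $\pi_e$. Each vertex $u$ carries a table $A_u$ that assigns a sign to every $\pm1$-valued function on its labels, with $A_u(-g)=-A_u(g)$. Choose a random edge $e=(u,v)$, uniform functions $f$ and $g$, and a function $h$ whose entries are independently $-1$ with probability $\eta$. Check that
$$A_v(f)\,A_u(g)\,A_u\big(g\cdot(f\circ\pi_e)\cdot h\big)=1.$$
If a labeling satisfies all edges, the tables that evaluate functions at those labels pass with probability $1-\eta$. If any tables pass with probability at least $(1+\eta)/2$, the game has value at least $4\eta^3$.

Fix a rational $0<\eta\le\varepsilon$ and an $\ell$ with $2^{-\gamma\ell}<4\eta^3$. In the game of Lemma 6, introduce one Boolean variable for each vertex and each pair $\{g,-g\}$. Impose the equations above, with distance $d(e)$ for $A_v$ and 0 for $A_u$. Modulo any period, this is exactly the test for the finite quotient game.

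Replace each equation by the four clauses that forbid its violating patterns. A violated equation violates exactly one of them. The value is then at least $1-\eta/4$ in the positive case and at most $7/8+\eta/8$ in the negative case. Lemma 1, with $B$ large, returns us to dimension one. $\square$

## 5. Stationary Policies and Stationary Relaxations

In this section $\Gamma$ is any finite set of Boolean predicates, of arity at most $k$.

### Improving on Stationary Policies Is NP-Hard

For a $\Gamma$-instance $I$ define
$$\operatorname{stat}(I)=\max_{y\in[-1,1]^V}\ \sum_Cw_C\,\widetilde C(y_{v_1},\dots,y_{v_k}),$$
where $\widetilde C$ is the multilinear extension of the 0-1 valued predicate of $C$. When the arguments of each constraint are distinct, this is the best value obtainable by drawing all labels independently with probabilities that do not depend on time. A single example in which some schedule does better yields a hardness result.

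**Theorem 2.** *Suppose that a $\Gamma$-instance $I_0$ satisfies $\operatorname{stat}(I_0)<s<c<\operatorname{val}(I_0)$. Then it is NP-hard to distinguish $\Gamma$-instances of value at least $c$ from those of value at most $s$. This holds even for instances with the same variables as $I_0$.*

**Proof.** By Lemma 1, $I_0$ has a schedule $x$ of value greater than $c$ whose period is a prime $q\ge3$. Reduce its distances modulo $q$ to lie in $[0,q)$. This changes neither the value of $x$ nor $\operatorname{stat}(I_0)$.

Håstad [2001, Theorem 5.9] proved the following for each small fixed $\eta>0$. Given a system of three-variable linear equations modulo $q$, it is NP-hard to distinguish the case in which a $1-\eta$ fraction can be satisfied from the case in which at most a $1/q+\eta\le1/2$ fraction can.

Let the unknowns be $\xi_1,\dots,\xi_n$, and let $e_0,\dots,e_n$ be the unit vectors of $\mathbb Z^{n+1}$. To an equation $a\xi_i+a'\xi_j+a''\xi_l=b$, with coefficients in $[0,q)$, attach six *null vectors*:
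$$0,\quad qe_0,\quad qe_i,\quad qe_j,\quad qe_l,\quad ae_i+a'e_j+a''e_l-be_0.$$
Let $\nu$ be the distribution of $e_0+w$, where $w$ is a random null vector of a random equation.

Fix $0<\sigma<1/(5q)$ with $\operatorname{stat}(I_0)+2kq\sigma\le s$, and fix $K$ with $(1-\sigma^2/24)^K\le\sigma$. Form an instance $I$ of dimension $n+1$ as follows. In each constraint of $I_0$, independently replace each distance $d_i$ by a sum of $K+d_i$ independent samples from $\nu$. List all outcomes, weighted by their probabilities. Since $K$ is constant, $I$ has polynomial size.

In the positive case, a good assignment $\xi$ defines a homomorphism $h:\mathbb Z^{n+1}\to\mathbb Z/q\mathbb Z$ by $h(e_0)=1$ and $h(e_i)=\xi_i$. A sample from $\nu$ is mapped to 1 with probability at least $1-\eta$. The schedule $p\mapsto x^{h(p)}$ therefore loses at most $k(K+q)\eta$ from the value of $x$. We choose $\eta$ so small that its value exceeds $c$.

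In the negative case, consider a character $\chi(w)=e^{2\pi i\theta\cdot w}$, and let $\hat\nu$ be its mean under $\nu$. We claim that
$$|\hat\nu|\le1-\sigma^2/24\qquad\text{or}\qquad|\hat\nu-1|\le4\sigma.\tag{5.1}$$
Suppose that the first inequality fails. Let $w,w'$ be independent random null vectors. Since $w'=0$ with probability at least $1/6$,
$$\sigma^2/12\ \ge\ 1-|\hat\nu|^2=\tfrac12\mathbb E|\chi(w)-\chi(w')|^2\ \ge\ \tfrac1{12}\mathbb E|\chi(w)-1|^2.$$
Write $\|\cdot\|$ for distance to the nearest integer, so that $|\chi(w)-1|\ge4\|\theta\cdot w\|$. By Markov's inequality, for at least $1-6/16>1/2$ of the equations, all six null vectors satisfy $\|\theta\cdot w\|\le\sigma$.

Let $m_i/q$ be a multiple of $1/q$ nearest to $\theta_i$. For each such equation, the four relevant coordinates of $\theta$ are within $\sigma/q$ of these multiples. Hence
$$\big\|(am_i+a'm_j+a''m_l-bm_0)/q\big\|\le5\sigma<1/q,$$
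and the numerator is divisible by $q$. If $m_0\not\equiv0$, then $\xi_i=m_i/m_0$ modulo $q$ satisfies more than half of the equations, which is impossible. So $m_0\equiv0$, and
$$|\hat\nu-1|\le|\chi(e_0)-1|+\mathbb E|\chi(w)-1|\le2\pi\sigma/q+\sigma\le4\sigma.$$
This proves (5.1). In both of its cases, $|\hat\nu^{K+d}-\hat\nu^K|\le4q\sigma$ for $0\le d<q$.

Let $y$ be a periodic schedule of $I$, and define $(Af)(p)=\mathbb E_{w\sim\nu}f(p+w)$. Parseval's identity gives $\|A^{K+d}y_v-A^Ky_v\|_2\le4q\sigma$. The distances were drawn independently, so the value of $y$ is
$$\mathbb E_p\sum_Cw_C\,\widetilde C\big(A^{K+d_1}y_{v_1}(p),\dots,A^{K+d_k}y_{v_k}(p)\big),$$
where $C$ runs over the constraints of $I_0$. Each $\widetilde C$ is $\frac12$-Lipschitz in each argument. Replacing every exponent by $K$ thus changes this expression by at most $2kq\sigma$. After the replacement, the sum is at most $\operatorname{stat}(I_0)$ for every $p$. Hence $\operatorname{val}(I)\le s$. Lemma 1 now gives a one-dimensional instance. $\square$

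### Semidefinite Solutions Have Short Certificates

The *basic semidefinite relaxation* of a finite $\Gamma$-instance chooses unit vectors $u_0$ and $u_v$ ($v\in V$). For each constraint $C$ it also chooses a distribution $\mu_C$ on assignments to the distinct variables of $C$. It maximizes $\sum_Cw_C\Pr_{\mu_C}[C\text{ holds}]$ subject to
$$\mathbb E_{\mu_C}x_v=\langle u_0,u_v\rangle,\qquad\mathbb E_{\mu_C}x_vx_{v'}=\langle u_v,u_{v'}\rangle\tag{5.2}$$
for all variables $v,v'$ of $C$. Let $\alpha(\Gamma)$ be the largest $\alpha\le1$ such that the optimum of every finite $\Gamma$-instance is at least $\alpha$ times the value of this relaxation.

**Theorem 3.** *If $\rho<\alpha(\Gamma)$, then $\operatorname{Gap}(\Gamma,\rho)$ is in NP.*

**Proof.** Delete the constraints that no schedule can satisfy, and rescale the weights and $\tau$. If no weight remains, reject. A random schedule of large period shows that $\operatorname{val}(I)\ge2^{-k}$, so we may assume $\tau\ge2^{-k}$. Let $\varepsilon>0$ be a small constant. Let $L\ge1$ bound the distances, and put $B=\lceil2L/\varepsilon\rceil$ and $\omega=e^{2\pi i/B}$.

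A certificate consists of

- a polynomially long list $J$ of residues modulo $B$, including 0;
- for each variable, a unit vector $a_v\in\mathbb C^J$, given as a nonzero rational vector to be normalized;
- for each constraint, a rational distribution $\mu_C$ on assignments to its distinct arguments.

Regard $\mathbb C^J$ as a real inner product space. Let $u_0$ be the coordinate vector of the residue 0, and give the copy $v^p$ the vector $(a_v(j)\omega^{jp})_{j\in J}$. The inner products in (5.2) are then the same for all copies of a constraint. The verifier computes them to within $\varepsilon$. It accepts if the computed numbers satisfy (5.2) to within $2\varepsilon$ and the objective is at least $\tau-\varepsilon$. This takes polynomial time.

Suppose that $\operatorname{val}(I)\ge\tau$. By Lemma 1 there is a schedule $x$ of period $B$ and value at least $\tau-\varepsilon$. Let $\mu_C$ be the distribution that it induces on a random copy of $C$. Write $x_v^p=\sum_j\hat x_v(j)\omega^{jp}$. Then $\mathbb E_px_v^p=\hat x_v(0)$, and
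$$\mathbb E_p\,x_v^{p+d}x_{v'}^{p+d'}=\sum_j\operatorname{Re}\Big(\hat x_v(j)\overline{\hat x_{v'}(j)}\,\omega^{j(d-d')}\Big).$$
We need only polynomially many of these sums: one for each pair of arguments of a constraint, and one with $(v,d)=(v',d')$ for each variable.

By Carathéodory's theorem for cones, the terms with $j\ne0$ can be replaced, in all these sums at once, by polynomially many of them with coefficients $\lambda_j\ge0$. Put $\lambda_0=1$ and $a_v(j)=\sqrt{\lambda_j}\,\hat x_v(j)$. These are unit vectors, and (5.2) holds exactly. Rounding them gives an accepted certificate of polynomial length.

Conversely, an accepted certificate satisfies (5.2) for $I/B$ with errors at most $3\varepsilon$. We repair these errors. Put $\delta=3\varepsilon(k+1)^2$. Multiply each vector, including $u_0$, by $\sqrt{1-\delta}$, and give it the entry $\sqrt\delta$ in a new coordinate of its own. For a constraint with $k'$ distinct arguments, put
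$$\mu'_C(x)=(1-\delta)\mu_C(x)+2^{-k'}\Big(\delta+(1-\delta)\sum_Se_S\prod_{i\in S}x_i\Big).$$
Here $S$ runs over the singletons and pairs of arguments, and $e_S$ is the old inner product minus the corresponding moment of $\mu_C$. The choice of $\delta$ makes $\mu'_C$ a probability distribution, and (5.2) now holds exactly. Therefore
$$\operatorname{val}(I)\ge\alpha(\Gamma)(1-\delta)(\tau-\varepsilon)\ge\rho\tau$$
when $\varepsilon$ is small enough. $\square$

### The Three Ranges

**Theorem 4.** *For one-dimensional dynamic formulas with binary distances, $\operatorname{Gap}(\mathrm{3SAT},\rho)$ is*

1. *solvable in polynomial time if $\rho\le3/4$;*
2. *NP-complete if $3/4<\rho<7/8$, even with one variable per period;*
3. *NEXP-complete if $7/8<\rho<1$.*

*Moreover, a periodic schedule of value at least $\frac34\operatorname{val}(I)$ can be found in polynomial time.*

**Proof.** The stationary linear relaxation has variables $y_v,z_C\in[0,1]$. It maximizes $\sum w_Cz_C$, where $z_C$ is at most the sum of $y_v$ over the distinct positive literals of $C$ and of $1-y_v$ over its distinct negative literals. Averaging a periodic schedule shows that its optimum is at least $\operatorname{val}(I)$.

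With $T$ as in Lemma 2, every stationary solution gives a solution of the linear relaxation of $I/T$ with the same value. Goemans and Williamson [1994] give a polynomial time algorithm that attains $3/4$ of that relaxation on any finite formula. This proves (1) and the last assertion.

For (2), let $I_0$ consist of $x^p\vee x^{p+1}$ and $\neg x^p\vee\neg x^{p+1}$, with equal weights. The alternating schedule has value 1, whereas $\operatorname{stat}(I_0)=3/4$. Theorem 2 gives NP-hardness.

Karloff and Zwick [1997] round a semidefinite relaxation of finite formulas with ratio $7/8$. The required inequality was established by Zwick [2002], with computer assistance. Their constraints are linear inequalities in the inner products and clause values that hold for every truth assignment. They therefore hold for every solution of (5.2). Thus $\alpha(\mathrm{3SAT})\ge7/8$, and Theorem 3 applies.

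Hardness in (3) is Corollary 1. For membership, choose $B>2L$ with $2L/B\le(1-\rho)\tau$. Guess a schedule of period $B$, and accept if its value is at least $\rho\tau$. This takes exponential time and is correct by Lemma 1. $\square$

**Corollary 2.** *For dynamic maximum cut with binary distances, where $\Gamma=\{\ne\}$, the gap problem is polynomially solvable for $\rho\le1/2$ and NP-complete for $1/2<\rho<0.878$.*

**Proof.** For the first assertion, use Lemma 2 and greedily cut half the weight of the edges of $I/T$ that are not loops. The single constraint $x^p\ne x^{p+1}$ has value 1 and stationary value $1/2$, so Theorem 2 gives hardness. Goemans and Williamson [1995] proved $\alpha(\{\ne\})\ge0.878$, so Theorem 3 gives membership. $\square$

## 6. Remarks on the Methodology

Binary distances are essential. With unary distances, Lemma 1 reduces approximation to a finite instance of polynomial size. The table in Section 1 then has the same entries for dynamic formulas as for finite ones. With binary distances the time axis can still be cut into nearly independent windows, but the windows are exponentially long. Lemma 4 supplies expansion inside a window.

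Each relaxation gives a threshold for a different reason. Averaging over time turns a solution of the linear relaxation into a constant one, which is easy to optimize. For the semidefinite relaxation it leaves a superposition of polynomially many frequencies. These are easy to write down, but they must be chosen from exponentially many candidates, and Theorem 2 encodes an NP-hard problem in that choice.

We have not classified the single ratio $7/8$. Nor do we know whether $\alpha(\Gamma)$ separates NP from NEXP-hardness for every $\Gamma$. The proof of Corollary 1 transfers a finite reduction because that reduction acts on each edge of a game separately. It does not transfer arbitrary NP-hardness proofs.

## 7. Applications

### An Application to Dynamic Covering

A *dynamic covering program* has finitely many 0-1 variables and finitely many nonempty *rows* $R$, each a finite set of pairs $(v,d)$. It requires
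$$\sum_{(v,d)\in R}x_v^{p+d}\ge1\qquad\text{for all }R\text{ and }p.\tag{7.1}$$
Let $\operatorname{cov}(I)$ be the infimum of the average number of ones per period. The *column size* of $v$ is the number of pairs $(R,d)$ with $(v,d)\in R$. It is the number of ones in the corresponding column of the infinite constraint matrix.

An uncovered row can be repaired at unit cost. Hence $\operatorname{cov}(I)$ is the infimum of the violated weight in the instance whose constraints, each of weight one, are the rows and the conditions $x_v^p=0$. Lemma 1 therefore applies to covering.

The reduction below adapts the partition systems of Feige [1998] and their use with games by Moshkovitz [2015]. Trevisan [2001] obtained the corresponding NP-hardness for finite programs of bounded column size.

**Theorem 5.** *Consider one-dimensional dynamic covering programs with binary distances and column sizes at most $\Delta$.*

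1. *One can find in polynomial time a periodic cover whose cost is at most $1+\ln\Delta$ times the optimum of the stationary linear relaxation. That optimum is at most $\operatorname{cov}(I)$.*
2. *For every $0<\varepsilon<1$ and every sufficiently large fixed $\Delta$, it is NEXP-hard to distinguish $\operatorname{cov}(I)\le\tau$ from $\operatorname{cov}(I)>(1-\varepsilon)(\ln\Delta)\tau$.*

**Proof.** Averaging a periodic cover gives a stationary fractional cover. With $T$ as in Lemma 2, a stationary fractional cover gives a fractional cover of $I/T$. The greedy algorithm is within a factor $1+\ln\Delta$ of the fractional optimum (Lovász [1975]). This proves (1).

For (2), fix an integer $k>5/\varepsilon$. Put
$$m=\lceil\Delta^{1-1/k}\rceil,\qquad t=(k-2)\ln m.$$
Let $\ell$ be least with $2^{-\gamma\ell}<1/(k^3t^2)$. Both $2^\ell$ and $D=\kappa_1^\ell$ are bounded by a fixed power of $\ln m$.

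For large $\Delta$ there are maps $h_b:\{1,\dots,m\}\to\{1,\dots,k\}$, indexed by $b\in\{0,1\}^\ell$, with the following property:

(\*) *No family of at most $t$ sets $h_b^{-1}(i)$ with distinct indices $b$ covers $\{1,\dots,m\}$.*

Indeed, for random maps a fixed family covers with probability at most
$$\exp\big(-m(1-1/k)^t\big)\le\exp\big(-m^{1/(k-1)}\big),$$
and there are at most $(k2^\ell+1)^t$ families. The maps depend only on the constants $k$ and $\Delta$.

Take a game from Lemma 6, with $n$ left vertices. Introduce a variable $(u,a)$ for each left vertex $u$ and each of its labels $a$. Introduce a row for each right vertex $v$, each sequence of $k$ edges $e_i=(u_i,v)$, and each $y\in\{1,\dots,m\}$. The row consists of the pairs
$$\big((u_i,a),\,-d(e_i)\big)\qquad\text{with}\qquad h_{\pi_{e_i}(a)}(y)=i.$$
Column sizes are at most $kD^km$, which is at most $\Delta$ when $\Delta$ is large.

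A satisfying schedule of the game gives a cover of cost $n$: select the label of each left copy. If $v^p$ has label $b$, the $p$-th copy of the row above is covered through the edge $e_i$ with $i=h_b(y)$. In particular, an empty row can occur only in the negative case, and then we output a fixed negative instance.

Now suppose that a periodic cover costs at most $n(1-3/k)\ln m$. It selects a list of labels at each left copy. Choose a random right copy and $k$ independent random edges at it. By regularity, the $k$ lists at their left ends have expected total length at most $(k-3)\ln m$. By Markov's inequality, the total is at most $t$ with probability at least $1/k$.

In that event, (\*) shows that two of the $k$ lists contain labels with the same image $b$. By symmetry, with probability at least $1/k^3$, the first two lists have length at most $t$ and contain such labels.

Label each left copy at random from its list. Label each right copy by choosing a random edge and mapping an independent random label from the list at its left end. Use arbitrary labels for empty lists, and repeat all choices periodically. The expected value is at least $1/(k^3t^2)>2^{-\gamma\ell}$. Thus $\operatorname{cov}(I)\ge n(1-3/k)\ln m$ in the negative case.

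Finally, pass to dimension one by Lemma 1. This preserves the lower bound and does not increase column sizes. For large $B$, the cost in the positive case is at most $\tau=n(1+1/k)$. The ratio of the two bounds is at least $(1-5/k)\ln\Delta>(1-\varepsilon)\ln\Delta$. $\square$

**Corollary 3.** *Let $\varepsilon$ and $\Delta$ be as in Theorem 5(2). Consider any method of certifying lower bounds on $\operatorname{cov}(I)$ whose certificates have polynomial length and can be checked in polynomial time. On some program with column sizes at most $\Delta$, its best bound is less than $\operatorname{cov}(I)/((1-\varepsilon)\ln\Delta)$.*

**Proof.** Otherwise every negative instance of Theorem 5(2) would have a certified bound greater than $\tau$, and no positive instance would. The problem would be in coNP, contrary to Remark 1. $\square$

This applies to the Lagrangean relaxations with dynamic matching subproblems proposed by Orlin [1982], provided that the subproblem and its multipliers have polynomial size. In the worst case they improve on the stationary linear program by at most a factor $1+o(1)$ as $\Delta$ grows. The corollary does not address their usefulness on particular instances.

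### Three Ones per Column

A *dynamic packing program* reverses the inequality in (7.1) and maximizes the average number of ones. With two ones per column it is a dynamic matching problem, and so it is polynomially solvable.

**Theorem 6.** *There is an $\varepsilon_2>0$ such that one-dimensional dynamic packing and covering programs, with binary distances and at most three ones per column, are NEXP-hard to approximate within a factor $1+\varepsilon_2$.*

**Proof.** Take the game of Lemma 6 with $\ell=1$ and $n$ vertices on each side. Form a dynamic graph whose nodes are pairs of a vertex copy and a label. Join different labels of the same copy, and join incompatible labels across each edge. All degrees are positive and bounded by a constant.

In the positive case there is a stable set with $2n$ nodes per period. A periodic stable set with $2n-s$ nodes per period extends to a schedule that violates at most $s\kappa_1$ of the $n\kappa_1$ edges per period. So $s\ge(1-2^{-\gamma})n$ in the negative case.

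Replace each node of degree $g$ by a path of $2g-1$ nodes, and attach its edges to the $g$ odd positions, one each. A stable set takes $g$ nodes of the path only if it takes all odd positions. It can always take the $g-1$ even positions instead. This standard replacement therefore raises the optimum by exactly $g-1$ for each node.

The new graph has degree at most three and $O(n)$ nodes per period, and the two cases differ by $\Omega(n)$. Its stable sets are the solutions of a packing program with one row per edge. Their complements are the solutions of the corresponding covering program. Both programs have at most three ones per column. $\square$
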